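\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}[1]{\mathbb{I}\left[#1\right]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Reg}{\textsc{Regret}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\poly}{\mathrm{poly}}

\title{Preferences, Attention, and Payoffs:\\ Learning to Rank When All Three Are Hidden}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform ranks $n$ items. A user looks at a prefix of the list and takes the item she likes best, and the platform collects a payoff that may have nothing to do with her taste. Agarwal, Niazadeh and Patil showed how to learn in this model when the user's choice is deterministic, her preferences are known, and either the payoffs or the attention windows are stochastic. They left random utilities and contextual payoffs open.

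We show that $\sqrt T$ regret, with polynomial dependence on $n$, survives the removal of all these assumptions at once. An adaptive adversary chooses contexts, hidden attention windows and hidden payoffs. Users follow a multinomial logit model whose weights are an unknown function of the context, taken from an arbitrary class $\F$. Against an arbitrary class $\Pi$ of ranking policies, our algorithm has regret
\[
O\Big(n^{3/2}\sqrt{T\log T\log|\Pi|}+n^{11/4}\sqrt{T\log|\F|}\Big).
\]
The bound involves no condition number, so it also covers deterministic users with unknown preferences. We prove a similar bound for smooth, well-conditioned choice models, including probit and mixed logit with bounded utilities.

We also show where such results must stop. With unrestricted hidden preferences the regret is $2^{\Omega(n)}\sqrt T$ for large $T$. Even with known logit weights, no algorithm running in time $\poly(n,T)$ attains our bound against all fixed rankings, unless $\mathsf{NP}=\mathsf{RP}$.
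\end{abstract}

\section{Introduction}
\label{sec:intro}

A recommender system does not choose what its users consume. It chooses the order in which they see their options. This matters when the two sides want different things, as when a tutoring service values the exercise that teaches most and the student prefers the one that ends soonest. If the platform can only observe the value of items that users select, it is not clear that it can learn at all.

\citet{anp24} observed that limited attention gives the platform a lever. A user who reads only the top of a list must choose from the top of the list, so the ranking alone can drive exploration. They obtained optimal regret in two settings: stochastic payoffs with adversarial attention windows, and adversarial payoffs with windows drawn from a known distribution. Both algorithms rely on knowing exactly which item the user would take from each set. The authors leave open users with random utilities, even with a known distribution, and payoffs that depend on a context. Their extension to unknown preferences needs preferences that are essentially constant in time and stochastic windows that favor short prefixes.

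Without this knowledge, a click is hard to interpret. When an item is passed over, the user may have disliked it or may never have reached it. If attention changes arbitrarily from one user to the next, averaging the clicks on a fixed list does not separate the two explanations. This leads to our question.

\begin{quote}
\emph{Can a platform learn to steer misaligned users at the $\sqrt T$ rate, with polynomial dependence on the number of items, when it knows neither what they like, nor how far they read, nor what their choices are worth?}
\end{quote}

Neither obvious approach achieves this. Giving every possible prefix its own parameter costs a factor $2^{n/2}$. Estimating preferences in separate exploration rounds and plugging in the estimate leads to a $T^{2/3}$ bound. We show that the answer is nevertheless yes.

\medskip
\noindent\textbf{Model.} In each of $T$ rounds, an adaptive adversary picks a context, an attention window and a vector of item payoffs. The platform sees the context and displays a ranking. The user chooses among the items in her window according to a choice model that depends on the context in an unknown way. The platform observes only the chosen item and its payoff. It competes with the best policy in a class $\Pi$ of maps from contexts to rankings.

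\medskip
\noindent\textbf{Main Technical Results.}

\smallskip
\noindent(a) Our main result, Theorem~\ref{thm:main}, concerns multinomial logit users whose weights are given by an unknown member of a class $\F$. The regret is
\[
O\Big(n^{3/2}\sqrt{T\log T\log|\Pi|}+n^{11/4}\sqrt{T\log|\F|}\Big).
\]
We assume no structure on $\F$ or $\Pi$, no bound on the weights, and no lower bound on how often any window occurs. For one unknown weight vector, or one unknown preference order, this gives regret $\Ot(n^{13/4}\sqrt T)$ against the best ranking. For utilities that are linear in observed features, the dependence on the norm of the parameter is logarithmic (Corollary~\ref{cor:examples}).

\smallskip
\noindent(b) For every \emph{known} choice model the regret is $O(n\sqrt{T\log T\log|\Pi|})$ (Corollary~\ref{cor:known}). For unknown models in a smooth, well-conditioned family we again obtain $\sqrt T$ regret (Theorem~\ref{thm:smooth}). This covers probit and mixed logit with bounded utilities.

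\smallskip
\noindent(c) Theorem~\ref{thm:lower} gives three limits. The factor $\sqrt{T\log|\Pi|}$ is necessary. Some restriction on the preferences is necessary to avoid exponential dependence on $n$. Finally, our algorithm enumerates $\Pi$ and $\F$, as Exp4 enumerates its experts, and no $\poly(n,T)$-time algorithm can replace it unless $\mathsf{NP}=\mathsf{RP}$.

\smallskip
We do not claim that the exponents of $n$ are optimal. In the two settings of \citet{anp24}, their algorithms remain sharper and faster than ours.

\medskip
\noindent\textbf{High-level Overview of Techniques.} We can afford about $\sqrt T$ rounds of experiments on preferences. These determine choice probabilities only to accuracy about $T^{-1/4}$, whereas the regret bound needs accuracy $T^{-1/2}$. Three ideas close the gap.

First, we use the estimated preferences only to define features of rankings. If $\hat C$ is the estimated choice model, the true expected payoff is approximately linear in the products $\hat C(i|S)\hat C(j|S)$ over the prefixes $S$ of the ranking. The unknown coefficients absorb the window, the payoffs and the first-order estimation error. What remains is at most $12$ times a \emph{squared} Hellinger distance, however extreme the weights are (Lemma~\ref{lem:linear}).

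Second, one experiment controls this squared distance for all sets of the hidden window size. We put a random pair at the top and list the other items from least to most attractive, as judged by our current posterior. A click on the second position is a comparison that the window does not bias. If our order is roughly right, every comparison that matters is observed often. If it is wrong, a frequently observed comparison contradicts a $1/n$ fraction of the posterior (Lemma~\ref{lem:test}).

Third, the resulting linear bandit has features that change every round and approximation errors that we cannot see. Least squares can amplify those errors greatly on a rarely played ranking. We estimate each ranking from a suitably truncated copy of the sampling distribution. In dimension $D$ this keeps the amplification at $\sqrt D$, at a logarithmic cost in variance (Lemma~\ref{lem:design}).

\subsection{Further Related Work}

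\noindent\emph{Ranking with limited attention.} The offline problem of ranking for users who choose from a random prefix is studied by \citet{gallego20} and, for logit users, by \citet{aouad21}. \citet{ferreira22} and \citet{niazadeh23} learn rankings that maximize engagement, and \citet{cly20} learn a cascade model with random attention spans and known prices. These learning results compete with a constant fraction of the optimum. To our knowledge, no $\poly(n)\sqrt T$ bound was known for unknown logit users with hidden windows, even when the windows are i.i.d.\ with an unknown law and the payoffs are known.

\smallskip
\noindent\emph{Logit bandits.} \citet{agrawal19} learn logit weights when the platform determines the considered set and knows the revenues. \citet{zhangluo24} allow general function classes, and \citet{cdlz26} allow fixed position effects on the weights. \citet{chw21} show that adversarial logit weights force regret that grows with the number of assortments. Theorem~\ref{thm:lower}(b) is in the same spirit.

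\smallskip
\noindent\emph{Hybrid environments.} \citet{lwz25a,lwz25b} give a general framework for environments with a fixed unknown part and an adversarial part, and \citet{lwz26} give an efficient rate-optimal algorithm for linear MDPs. In their applications the adversary controls rewards, and the learner observes samples from the fixed dynamics. Here the adversary also decides, unobserved, which set the user chooses from.

\smallskip
\noindent\emph{Misspecified linear bandits.} The factor $\sqrt D$ on the approximation error is familiar from \citet{lsw20} and \citet{foster20}. Corrupted adversarial linear bandits are studied by \citet{ltww24} and \citet{digu26}. We need a version with changing features, a policy class and errors measured in total. It is built on Exp4 \citep{auer02}, with a variance bonus as in \citet{bartlett08}. The truncated distributions are optimal submeasures in the sense of \citet{wynn82}, and their role resembles outlier removal \citep{dv04}.

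\smallskip
\noindent\emph{Other ideas that we use.} Comparing two items in the top two positions appears in the appendix of \citet{anp24}. Randomly swapping adjacent results and counting clicks on the lower one is due to \citet{rj06}. Exploring until second-order errors are negligible and then running a linear bandit is the approach of \citet{jun19} to bilinear bandits. Hellinger bounds for tempered posteriors are standard; see \citet{zhang06}.

\section{Preliminaries}
\label{sec:prelim}

There are $n\ge2$ items and $T\ge2$ rounds. A ranking $\sigma$ places item $\sigma(p)$ in position $p$, and $S_w(\sigma)=\{\sigma(1),\dots,\sigma(w)\}$ is its prefix of length $w$. A \emph{choice model} $C$ assigns to every nonempty $S\subseteq[n]$ a distribution $C(\cdot|S)$ supported on $S$. Round $t$ proceeds as follows.
\begin{enumerate}
\item Knowing the past, the adversary chooses a context $x^t$, a window $w^t\in[n]$ and payoffs $r^t\in[0,1]^n$. The context determines the user's choice model $C^t$.
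\item The platform sees $x^t$ and displays a possibly random ranking $\sigma^t$.
\item Using fresh randomness, the user selects $y^t\sim C^t(\cdot|S_{w^t}(\sigma^t))$. The platform observes $y^t$ and $r^t_{y^t}$.
\end{enumerate}
The expected payoff of a ranking $\sigma$ in round $t$ is $g^t(\sigma)=\sum_i r^t_i\,C^t(i|S_{w^t}(\sigma))$. Given a finite class $\Pi$ of maps from contexts to rankings, with $|\Pi|\ge2$, we define
\[
\Reg(T)=\E\Big[\max_{\pi\in\Pi}\sum_{t=1}^T g^t(\pi(x^t))-\sum_{t=1}^T g^t(\sigma^t)\Big].
\]
Since $r^t$ is arbitrary, it may depend on the context in any way.

For distributions $p,q$ we write $H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2=2-2\sum_i\sqrt{p_iq_i}$. This is at most $2$ and at least the square of the total variation distance. An unmarked norm is Euclidean. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $\Ot(\cdot)$ hides logarithmic factors in $n$ and $T$.

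\section{Adversarial Payoffs and Approximately Linear Features}
\label{sec:experts}

This section develops the subroutine that handles the adversarial part of the problem.

\subsection{Model and Notations}

In round $t$, an adaptive adversary reveals an action $a^t(\pi)$ for each $\pi\in\Pi$ and a feature vector $\phi^t(a)\in\R^D$ for each action in $A^t=\{a^t(\pi):\pi\in\Pi\}$. It also fixes hidden gains $g^t:A^t\to[0,1]$. The learner plays some $b^t\in A^t$ and observes $Y^t\in[0,1]$ with conditional mean $g^t(b^t)$. The approximation error of the round is
\[
\varepsilon^t=\min_{\theta\in\R^D}\max_{a\in A^t}\big|g^t(a)-\ip{\theta}{\phi^t(a)}\big|.
\]
The learner is told nothing about these errors.

\subsection{The Algorithm}

Fix a round, and let $p$ be a distribution with full support on the action set $A$. We work in the linear span of the features. For a \emph{level} $\lambda\ge1$, let $\nu_\lambda$ maximize the concave function
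\begin{equation}\label{eq:design}
\ln\det\Big(\sum_{b\in A}\nu(b)\phi(b)\phi(b)^\top\Big)-\lambda\sum_{b\in A}\nu(b)
\qquad\text{subject to }0\le\nu(b)\le p(b)\text{ for all }b.
\end{equation}
Let $M_\lambda=\sum_b\nu_\lambda(b)\phi(b)\phi(b)^\top$. It is invertible on the span, because $\nu=p$ has a finite objective value. We say that $a$ is \emph{covered at level $\lambda$} if $\phi(a)^\top M_\lambda^{-1}\phi(a)\le\lambda$, and we put
\[
\alpha_\lambda(a,b)=\nu_\lambda(b)\,\phi(a)^\top M_\lambda^{-1}\phi(b).
\]
If all features vanish, every action is covered and $\alpha_\lambda=0$. Algorithm~\ref{alg:experts} estimates each action at the lowest level that covers it.

\begin{algorithm}[ht]
\caption{\textsc{Layered-Exp4}}
\label{alg:experts}
\begin{algorithmic}[1]
\State Set $\eta=\min\{1/8,\sqrt{\ln|\Pi|/(DT\ln T)}\}$, and let $\Lambda$ be the largest power of $2$ that is at most $1/\eta$.
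\State Let $Q^1$ be uniform on $\Pi$.
\For{$t=1,\dots,T$}
\State Set $p^t(a)=Q^t\{\pi:a^t(\pi)=a\}$. Play $b^t\sim p^t$ and observe $Y^t$.
\For{$a\in A^t$}
\If{$a$ is covered at some level in $\{1,2,4,\dots,\Lambda\}$}
\State Let $\lambda^t(a)$ be the lowest such level.
\State Let $\hat g^t(a)$ be $\alpha_{\lambda^t(a)}(a,b^t)\,Y^t/p^t(b^t)$, clipped to $[-1/\eta,1/\eta]$.
\Else
\State Set $\lambda^t(a)=2\Lambda$ and $\hat g^t(a)=0$.
\EndIf
\State Set $\tilde g^t(a)=\hat g^t(a)+2\eta\lambda^t(a)$.
\EndFor
\State Set $Q^{t+1}(\pi)\propto Q^t(\pi)\exp\big(\eta\,\tilde g^t(a^t(\pi))\big)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:experts}
Algorithm~\ref{alg:experts} satisfies
\[
\E\Big[\max_{\pi\in\Pi}\sum_{t=1}^T g^t(a^t(\pi))-\sum_{t=1}^Tg^t(b^t)\Big]
\le O\Big(\sqrt{DT\log T\log|\Pi|}\Big)+4\sqrt D\;\E\sum_{t=1}^T\varepsilon^t .
\]
\end{theorem}

This already handles random choice with a known distribution.

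\begin{corollary}\label{cor:known}
If the platform knows $C^t$ before it ranks, then for arbitrary choice models it can achieve $\Reg(T)=O(n\sqrt{T\log T\log|\Pi|})$.
\end{corollary}
\begin{proof}
Use the $n^2$ features $\phi^t(\sigma)_{w,i}=C^t(i|S_w(\sigma))$. The coefficients $\theta_{w,i}=\ind{w=w^t}r^t_i$ show that $\varepsilon^t=0$.
\end{proof}

\subsection{Regret Analysis}

\begin{lemma}\label{lem:design}
The actions not covered at level $\lambda$ have total $p$-mass at most $D/\lambda$. If $a$ is covered at level $\lambda$, then
\[
\sum_b\alpha_\lambda(a,b)\phi(b)=\phi(a),\qquad
\sum_b|\alpha_\lambda(a,b)|\le\sqrt D,\qquad
\sum_b\frac{\alpha_\lambda(a,b)^2}{p(b)}\le\lambda .
\]
\end{lemma}
\begin{proof}
Drop the subscript $\lambda$, and let $\ell(b)=\phi(b)^\top M^{-1}\phi(b)$. The derivative of \eqref{eq:design} in $\nu(b)$ is $\ell(b)-\lambda$. At the maximum, therefore, $\nu(b)>0$ implies $\ell(b)\ge\lambda$, and $\ell(b)>\lambda$ implies $\nu(b)=p(b)$. The sum $\sum_b\nu(b)\ell(b)$ equals the dimension of the span, so the first implication gives $\sum_b\nu(b)\le D/\lambda$. The second then bounds the mass of the uncovered actions.

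The first displayed identity follows from the definition of $M$. For covered $a$ we have
\[
\sum_b\nu(b)\big(\phi(a)^\top M^{-1}\phi(b)\big)^2=\ell(a)\le\lambda .
\]
By Cauchy--Schwarz, $\sum_b|\alpha(a,b)|\le\sqrt{(D/\lambda)\cdot\lambda}$. The last claim follows from the same display and $\nu\le p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:experts}]
If $D>T$ or $\eta=1/8$, the claim follows from the trivial bound $T$. Otherwise the number of levels is $J=O(\log T)$. An action with $\lambda^t(a)=2\lambda$, for a level $\lambda$, is not covered at that level. Hence Lemma~\ref{lem:design} gives
\begin{equation}\label{eq:meanlevel}
\sum_ap^t(a)\lambda^t(a)\le\bar\lambda:=1+2DJ .
\end{equation}

Let $\E_t$ condition on everything before the draw of $b^t$. We claim that for all $a\in A^t$,
\begin{equation}\label{eq:moments}
\E_t\,\hat g^t(a)^2\le\lambda^t(a),\qquad
\big|\E_t\,\hat g^t(a)-g^t(a)\big|\le\eta\lambda^t(a)+2\sqrt D\,\varepsilon^t .
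\end{equation}
If $a$ is covered at no level, this holds because $\hat g^t(a)=0$ and $\eta\lambda^t(a)>1$. Otherwise, by Lemma~\ref{lem:design}, the unclipped estimate has second moment at most $\lambda^t(a)$, and its mean $\sum_b\alpha(a,b)g^t(b)$ is within $(1+\sqrt D)\varepsilon^t$ of $g^t(a)$. Clipping does not increase the second moment, and it moves a number $z$ by at most $\eta z^2$. This proves \eqref{eq:moments}.

We now abbreviate the argument $a^t(\pi)$ to $\pi$ and combine three estimates.

\emph{The comparator.} We have $e^z\le1+z+z^2$ for $z\le3/2$. Since $|\eta\hat g^t|\le1$, it follows that
\[
\E_t\exp\Big(\eta\big[\E_t\hat g^t(\pi)-\hat g^t(\pi)-\eta\lambda^t(\pi)\big]\Big)\le1 .
\]
Multiplying over $t$, summing over $\pi$ and applying Jensen's inequality shows that the expected maximum over $\pi$ of the sum of the brackets is at most $\ln|\Pi|/\eta$. With \eqref{eq:moments}, this gives
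\[
\E\max_\pi\sum_t\big(g^t(\pi)-\tilde g^t(\pi)\big)\le\frac{\ln|\Pi|}{\eta}+2\sqrt D\,\E\sum_t\varepsilon^t .
\]

\emph{The weights.} Since $\eta\lambda^t\le2$ and $\eta\le1/8$, we have $\eta\tilde g^t\le3/2$ and $(\tilde g^t)^2\le2(\hat g^t)^2+2\lambda^t$. The logarithm of the normalizing constant in round $t$ is at most $\eta\ip{p^t}{\tilde g^t}+\eta^2\ip{p^t}{(\tilde g^t)^2}$. Using $Q^{T+1}(\pi)\le1$, \eqref{eq:meanlevel} and \eqref{eq:moments},
\[
\E\max_\pi\sum_t\big(\tilde g^t(\pi)-\ip{p^t}{\tilde g^t}\big)\le\frac{\ln|\Pi|}{\eta}+4\eta\bar\lambda T .
\]

\emph{The learner.} By \eqref{eq:meanlevel} and \eqref{eq:moments},
\[
\E\sum_t\big(\ip{p^t}{\tilde g^t}-g^t(b^t)\big)\le3\eta\bar\lambda T+2\sqrt D\,\E\sum_t\varepsilon^t .
\]
The three bounds add up to $2\ln|\Pi|/\eta+7\eta\bar\lambda T+4\sqrt D\,\E\sum_t\varepsilon^t$. Substituting $\eta$ completes the proof.
\end{proof}

\section{Unknown Logit Preferences and Adversarial Attention Windows}
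\label{sec:logit}

\subsection{Model and Notations}

For weights $v\in(0,\infty)^n$, let $v(S)=\sum_{i\in S}v_i$. The logit model with these weights is $C_v(i|S)=v_i/v(S)$ for $i\in S$. It describes a user who maximizes $\ln v_i$ plus independent standard Gumbel noise.

The platform is given a finite class $\F$ of maps from contexts to $(0,\infty)^n$, with $|\F|\ge2$. We assume that there is an unknown $f^*\in\F$ such that $C^t=C_{f^*(x^t)}$ for all $t$. Users who may also select nothing are treated in Appendix~\ref{app:outside}.

\subsection{The Upper Bound}

\subsubsection{The Algorithm}

The algorithm keeps a distribution $\mu^t$ on $\F$ and has two kinds of rounds. In an ordinary round, it draws $f^t\sim\mu^t$ and calls \textsc{Layered-Exp4}. The actions are the rankings $\pi(x^t)$, and the features are $\Phi_{\hat v}(\sigma)\in\R^{n^3}$, where $\hat v=f^t(x^t)$ and
\begin{equation}\label{eq:features}
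\Phi_{\hat v}(\sigma)_{w,i,j}=C_{\hat v}(i|S_w(\sigma))\cdot C_{\hat v}(j|S_w(\sigma)).
\end{equation}

In a test round, it uses the \emph{consensus order} $\prec$. For each $f\in\F$, number the items $1,\dots,n$ by increasing weight under $f(x^t)$, breaking ties by index. The consensus order sorts the items by the increasing $\mu^t$-average of this number, again breaking ties by index. Items believed to be unattractive thus come first.

\begin{algorithm}[ht]
\caption{\textsc{Ranking with Hidden Preferences and Attention}}
\label{alg:main}
\begin{algorithmic}[1]
\State Set $\gamma=\min\{1,n^{11/4}\sqrt{\ln|\F|/T}\}$. Let $\mu^1$ be uniform on $\F$. Start \textsc{Layered-Exp4} with $D=n^3$.
\For{$t=1,\dots,T$}
\State Observe $x^t$, and set $L^t(f)=1$ for all $f\in\F$.
\If{an independent coin with bias $\gamma$ lands heads} \Comment{Test round}
\State Draw a uniformly random ordered pair $(i,j)$ of distinct items.
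\State Display $i$, then $j$, then the other items in the consensus order.
\If{the user selects $j$}
\State Set $L^t(f)=\sqrt{C_{f(x^t)}(j|\{i,j\})}$ for all $f\in\F$.
\EndIf
\Else \Comment{Ordinary round}
\State Draw $f^t\sim\mu^t$, and give \textsc{Layered-Exp4} the features $\Phi_{f^t(x^t)}$.
\State Display the ranking that it selects, and return $r^t_{y^t}$ to it.
\EndIf
\State Set $\mu^{t+1}(f)\propto\mu^t(f)L^t(f)$.
\EndFor
\end{algorithmic}
\end{algorithm}

A round of Algorithm~\ref{alg:main} solves $O(\log(nT))$ concave programs in at most $|\Pi|$ variables, and otherwise takes $\poly(n,|\Pi|,|\F|,\log T)$ arithmetic operations.

\begin{theorem}\label{thm:main}
For all $\F$ and $\Pi$, every $f^*\in\F$, and every adaptive adversary choosing contexts, windows and payoffs, Algorithm~\ref{alg:main} satisfies
\[
\Reg(T)=O\Big(n^{3/2}\sqrt{T\log T\log|\Pi|}+n^{11/4}\sqrt{T\log|\F|}\Big).
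\]
\end{theorem}

The bound is uniform in the weights, so it extends to limits of logit models and to infinite classes. The following consequences are proved in Appendix~\ref{app:examples}.

\begin{corollary}\label{cor:examples}
The bound of Theorem~\ref{thm:main} is achievable in each of the following cases.
\begin{enumerate}
\item[(a)] Users are deterministic, and their preference order is an unknown function of the context from a finite class $\mathcal H$. Here $\log|\F|=O(\log(2|\mathcal H|))$.
\item[(b)] Users share an arbitrary unknown weight vector. Here $\log|\F|=O(n\log(nT))$, so the regret against the best fixed ranking is $\Ot(n^{13/4}\sqrt T)$.
\item[(c)] Item $i$ has weight $\exp\ip{\beta}{x^t_i}$, with observed $x^t_i\in\R^d$, $\|x^t_i\|\le1$, and unknown $\|\beta\|\le B$, where $B\ge1$. Here $\log|\F|=O(d\log(BT))$.
\item[(d)] Users are as in Theorem~\ref{thm:main}. Given the past and $x^t$, the payoffs have mean $\bar r(x^t)$ for an unknown $\bar r$ in a finite class $\mathcal R$, and the window is drawn independently from a fixed unknown law $q$. The benchmark is the expected payoff of the optimal policy that knows $f^*$, $\bar r$ and $q$. Here $\log|\Pi|=O(\log(|\F||\mathcal R|)+n\log(nT))$.
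\end{enumerate}
\end{corollary}

\subsubsection{Regret Analysis}

We first show that the features \eqref{eq:features} are accurate to second order. The essential point is that the coefficients do not depend on the set $S$.

\begin{lemma}\label{lem:linear}
For all $v,\hat v\in(0,\infty)^n$ there are numbers $(c_{ij})_{i,j\in[n]}$ such that, for every nonempty $S\subseteq[n]$,
\[
\sum_{i}\Big|C_v(i|S)-\sum_jc_{ij}\,C_{\hat v}(i|S)\,C_{\hat v}(j|S)\Big|\le12\,H^2\big(C_v(\cdot|S),C_{\hat v}(\cdot|S)\big).
\]
\end{lemma}
\begin{proof}
Define
\[
c_{ij}=1+2\,\frac{v_i/\hat v_i-v_j/\hat v_j}{v_i/\hat v_i+v_j/\hat v_j}.
\]
Fix $S$, and for $i\in S$ write $q_i=C_{\hat v}(i|S)$ and $z_i=C_v(i|S)/q_i$. Then $\sum_jq_jz_j=1$. Since $z_i$ is proportional to $v_i/\hat v_i$, we have $c_{ij}=1+2(z_i-z_j)/(z_i+z_j)$ on $S$. Therefore
\[
z_i-\sum_jq_jc_{ij}
=\sum_jq_j\Big[(z_i-z_j)-2\,\frac{z_i-z_j}{z_i+z_j}\Big]
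=\sum_jq_j\,\frac{(z_i-z_j)(z_i+z_j-2)}{z_i+z_j}.
\]
By the elementary inequality of Fact~\ref{fact:ineq}, the left side of the lemma is at most
\[
6\sum_{i,j}q_iq_j\big[(\sqrt{z_i}-1)^2+(\sqrt{z_j}-1)^2\big]=12\sum_iq_i(\sqrt{z_i}-1)^2 .
\]
The last sum is the squared Hellinger distance.
\end{proof}

Next we reduce the error on a set to errors on pairs that contain its heaviest item. Write
\[
h_{ij}(v,\hat v)=H^2\big(C_v(\cdot|\{i,j\}),C_{\hat v}(\cdot|\{i,j\})\big).
\]

\begin{lemma}\label{lem:star}
If $i$ maximizes $v_i$ over $S$, then $H^2\big(C_v(\cdot|S),C_{\hat v}(\cdot|S)\big)\le4\sum_{j\in S\setminus\{i\}}h_{ij}(v,\hat v)$.
\end{lemma}
\begin{proof}
Let $a_j=\sqrt{C_v(j|S)}$ and $b_j=\sqrt{C_{\hat v}(j|S)}$, so that $a$ and $b$ are nonnegative unit vectors. If $\psi$ is the angle between $(a_i,a_j)$ and $(b_i,b_j)$, then
\[
h_{ij}=2-2\cos\psi\ge\sin^2\psi=\frac{(a_ib_j-a_jb_i)^2}{(a_i^2+a_j^2)(b_i^2+b_j^2)}\ge\frac12\Big(b_j-\frac{b_i}{a_i}\,a_j\Big)^2,
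\]
where we used $a_j\le a_i$ and $b_i^2+b_j^2\le1$. The last square vanishes for $j=i$. Summing over $j$,
\[
2\sum_{j\in S\setminus\{i\}}h_{ij}\ge\Big\|b-\frac{b_i}{a_i}\,a\Big\|^2\ge1-\ip ab^2\ge1-\ip ab=\tfrac12\|a-b\|^2. \qedhere
\]
\end{proof}

Now fix a round $t$, after the adversary has moved. Let $v=f^*(x^t)$ and $w=w^t$. The worst-case error of a hypothesis $f$ at the hidden window size is
\[
e^t(f)=\max_{|S|=w}H^2\big(C_v(\cdot|S),C_{f(x^t)}(\cdot|S)\big).
\]
For $w\ge2$, let $U_{ij}$ be the set that the user considers when the pair $(i,j)$ is tested. It consists of $i$, $j$ and the first $w-2$ other items in the consensus order, so $U_{ij}=U_{ji}$. Define
\[
\rho_{ij}=\frac{v_i+v_j}{v(U_{ij})},\qquad I^t(f)=\sum_{i<j}\rho_{ij}\,h_{ij}\big(v,f(x^t)\big).
\]
For $w=1$, put $I^t(f)=0$. We will see that $I^t(f)$ measures the evidence that a test provides against $f$. The next lemma says that this evidence dominates the error on all $\binom nw$ sets, although the test is designed without knowing $w$.

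\begin{lemma}\label{lem:test}
In every round, $\E_{f\sim\mu^t}\,e^t(f)\le144\,n^2\;\E_{f\sim\mu^t}\,I^t(f)$.
\end{lemma}
\begin{proof}
If $w=1$ then $e^t\equiv0$, so let $w\ge2$. Let $K$ consist of the first $w$ items in the consensus order, and let $k$ maximize the true weight $v_k$ over $K$. Since $U_{ij}\subseteq\{i,j\}\cup K$, we have $v(U_{ij})\le v_i+v_j+(n-2)v_k$. Consequently,
\begin{equation}\label{eq:visible}
v_i\ge v_k/2\quad\Longrightarrow\quad\rho_{ij}\ge\frac1{2n}\ \text{ for all }j\ne i .
\end{equation}

\emph{Case 1: every set of size $w$ contains an item of true weight at least $v_k/2$.} Then \eqref{eq:visible} applies to the heaviest item of every such set. Lemma~\ref{lem:star} gives $e^t(f)\le8n\,I^t(f)$ for every $f$.

\emph{Case 2: some set $S$ of size $w$ has all its true weights below $v_k/2$.} Then $k\notin S$, so $S\ne K$, and we can pick $i\in S\setminus K$. Thus $k\prec i$, although $C_v(k|\{i,k\})>2/3$.

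For $f\sim\mu^t$, consider the number that $f$ assigns to $i$ minus the number that it assigns to $k$. This is a nonzero integer, it is at most $n-1$, and its mean is nonnegative. If it is positive with probability $s$, then $s(n-1)-(1-s)\ge0$, so $s\ge1/n$. Whenever it is positive, $C_{f(x^t)}(k|\{i,k\})\le1/2$, and so $h_{ik}(v,f(x^t))\ge1/36$. Applying \eqref{eq:visible} to the item $k$ gives $\E_{f\sim\mu^t}I^t(f)\ge1/(72n^2)$. Since $e^t\le2$, the claim follows.
\end{proof}

The last ingredient is the usual potential bound for multiplicative updates.

\begin{lemma}\label{lem:posterior}
Let $\mu^1$ be uniform, and let $\mu^{t+1}(f)\propto\mu^t(f)L^t(f)$ for arbitrary positive factors $L^t(f)$. Put $Z^t=\sum_f\mu^t(f)L^t(f)/L^t(f^*)$. Then $\sum_{t=1}^T(1-Z^t)\le\ln|\F|$.
\end{lemma}
\begin{proof}
We have $\mu^{t+1}(f^*)=\mu^t(f^*)/Z^t$ and $1-Z^t\le-\ln Z^t$. The sum of the right sides telescopes to $\ln(\mu^{T+1}(f^*)/\mu^1(f^*))\le\ln|\F|$.
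\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\gamma=1$, the claim follows from the trivial bound $T$. So let $\gamma<1$, and let $\E^t$ condition on the past and on the adversary's move in round $t$.

Suppose that $w^t\ge2$. The probability that we test the ordered pair $(i,j)$ and the user selects $j$ is
\[
\frac{\gamma}{n(n-1)}\cdot\frac{v_j}{v(U_{ij})}=\frac{\gamma}{n(n-1)}\,\rho_{ij}\,C_v(j|\{i,j\}).
\]
Outside these events $L^t\equiv1$. Adding the two orders of each pair, we get for every $f$
\begin{align*}
\E^t\Big[1-\frac{L^t(f)}{L^t(f^*)}\Big]
&=\frac{\gamma}{n(n-1)}\sum_{i<j}\rho_{ij}\Big(1-\sum_{l\in\{i,j\}}\sqrt{C_v(l|\{i,j\})\,C_{f(x^t)}(l|\{i,j\})}\Big)\\
&=\frac{\gamma\,I^t(f)}{2n(n-1)} .
\end{align*}
If $w^t=1$, the second position is never selected, so the first and last expressions are both zero. Lemmas~\ref{lem:test} and~\ref{lem:posterior} now give
\begin{equation}\label{eq:totalerror}
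\E\sum_{t=1}^T\E_{f\sim\mu^t}\,e^t(f)\le144n^2\cdot\frac{2n^2}{\gamma}\,\ln|\F| .
\end{equation}

In an ordinary round, take $c_{ij}$ from Lemma~\ref{lem:linear} with $\hat v=f^t(x^t)$, and set $\theta_{w,i,j}=\ind{w=w^t}\,r^t_i\,c_{ij}$. Since $r^t_i\in[0,1]$, every ranking $\sigma$ satisfies
\[
\big|g^t(\sigma)-\ip{\theta}{\Phi_{\hat v}(\sigma)}\big|\le12\,e^t(f^t).
\]
For the analysis of \textsc{Layered-Exp4}, regard a test round as a round with zero features and zero gains. Such a round has $\varepsilon^t=0$ and leaves $Q^t$ unchanged. As $f^t$ is drawn after the adversary moves, \eqref{eq:totalerror} yields $\E\sum_t\varepsilon^t=O(n^4\ln|\F|/\gamma)$.

Each test round adds at most $1$ to the regret. By Theorem~\ref{thm:experts} with $D=n^3$,
\[
\Reg(T)\le\gamma T+O\Big(\sqrt{n^3T\log T\log|\Pi|}\Big)+O\Big(\frac{n^{11/2}\ln|\F|}{\gamma}\Big).
\]
Our choice of $\gamma$ balances the first and last terms.
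\end{proof}

\subsection{The Lower Bounds}

The next theorem, proved in Appendix~\ref{app:lower}, shows that three features of our result cannot be avoided. In parts (b) and (c), $\Pi$ is the class of all fixed rankings.

\begin{theorem}\label{thm:lower}
\begin{enumerate}
\item[(a)] For every $m\ge1$ and $T\ge mn$, there is a class with $|\Pi|=n^m$ on which every algorithm has worst-case regret $\Omega(\sqrt{mnT})$, even if preferences and windows are known.
\item[(b)] Suppose that users are deterministic and their preference orders are hidden and unrestricted. For every $n$ and all sufficiently large $T$, every algorithm has worst-case regret $\Omega\big(\sqrt{\binom{n}{\lfloor n/2\rfloor}T}\big)$, even if the window is fixed and known.
\item[(c)] Let $\delta>0$. Unless $\mathsf{NP}=\mathsf{RP}$, no algorithm running in time $\poly(n,T)$ has regret $\poly(n)\,T^{1-\delta}$. This holds even if the logit weights are known integers of size $\poly(n)$ and the pairs $(w^t,r^t)$ are i.i.d.\ from a known distribution.
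\end{enumerate}
\end{theorem}

By part (a), Theorem~\ref{thm:main} is optimal in the worst case up to a factor $\poly(n)\sqrt{\log T}$ when $\log|\F|=O(\log|\Pi|)$. Part (b) is tight up to $\poly(n,\log T)$: apply Theorem~\ref{thm:experts} with one indicator feature for each possible prefix set.

\section{Unknown Smooth Preferences and Adversarial Attention Windows}
\label{sec:smooth}

The test in Section~\ref{sec:logit} uses the fact that logit odds between two items do not depend on the other items. We now give a different test that applies to general choice models. Its guarantee involves a condition number.

\subsection{Model and Notations}

\begin{definition}\label{def:regular}
Let $\kappa\ge1$, and let $(C^u)_{u\in\mathcal U}$ be a family of choice models, differentiable in a parameter that ranges over a convex set $\mathcal U\subseteq\R^k$. The family is \emph{$\kappa$-regular} if the following hold whenever $u,u+\Delta\in\mathcal U$.
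\begin{enumerate}
\item[(R1)] For every nonempty $S$, we have $\|C^{u+\Delta}(\cdot|S)-C^u(\cdot|S)\|_1\le\kappa\|\Delta\|$ and
\[
\|C^{u+\Delta}(\cdot|S)-C^u(\cdot|S)-\nabla_uC^u(\cdot|S)\,\Delta\|_1\le\kappa\|\Delta\|^2 .
\]
\item[(R2)] For every $w\in\{2,\dots,n\}$, a uniformly random set $S$ of size $w$ satisfies
\[
\E_S\|C^{u+\Delta}(\cdot|S)-C^u(\cdot|S)\|^2\ge\|\Delta\|^2/\kappa .
\]
\end{enumerate}
\end{definition}

The platform knows the family and a finite class $\F$ of maps from contexts to $\mathcal U$, with $|\F|\ge2$. Users follow $C^t=C^{f^*(x^t)}$ for an unknown $f^*\in\F$. Appendix~\ref{app:regular} shows that probit and mixed logit with bounded utilities are $\poly(n)$-regular.

\subsection{The Algorithm}

We change Algorithm~\ref{alg:main} in two places. In an ordinary round, the features of $\sigma$ are the values and the gradients of $u\mapsto C^u(i|S_w(\sigma))$ at $u=f^t(x^t)$, for all $w$ and $i$. Thus $D=n^2(k+1)$.

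In a test round we display a uniformly random ranking $\sigma$. Let $y$ be the selected item and $P$ its position. For a function $s$ of a set and one of its members, define
\[
Z_w[s]=w\,\big(\ind{P=w}-\ind{P=w+1}\big)\;s\big(S_{w-1}(\sigma)\cup\{y\},\,y\big).
\]
We use the quadratic score $s_f(S,i)=\|C^{f(x^t)}(\cdot|S)\|^2-2\,C^{f(x^t)}(i|S)$, which lies in $[-1,1]$, and set
\[
L^t(f)=\exp\Big(-\zeta\sum_{w=2}^nZ_w[s_f]\Big),\qquad\zeta=\frac1{128\,n^2\kappa^3}.
\]

\begin{theorem}\label{thm:smooth}
For a $\kappa$-regular family, this algorithm with $\gamma=\min\{1,n^{3/2}k^{1/4}\kappa^{5/2}\sqrt{\ln|\F|/T}\}$ satisfies
\[
\Reg(T)=O\Big(n\sqrt{kT\log T\log|\Pi|}+n^{3/2}k^{1/4}\kappa^{5/2}\sqrt{T\log|\F|}\Big).
\]
\end{theorem}

\subsection{Regret Analysis}

In expectation, the statistic $Z_w$ behaves as though the window had been observed.

\begin{lemma}\label{lem:shuffle}
In a test round, for any choice model $C^t$ and any function $s$,
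\[
\E\,Z_w[s]=\ind{w^t=w}\;\E_S\sum_{i\in S}C^t(i|S)\,s(S,i),
\]
where $S$ is a uniformly random set of size $w$.
\end{lemma}
\begin{proof}
If $w^t<w$, both indicators in $Z_w$ vanish. If $w^t>w$, exchanging positions $w$ and $w+1$ preserves the law of $\sigma$, the set $S_{w-1}(\sigma)$ and the considered set. It exchanges the two terms of $Z_w$, so their expectations cancel. If $w^t=w$, only the first term can be nonzero. Given $S_w(\sigma)$ and $y$, the position $P$ is then uniform on $[w]$, which cancels the factor $w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We may again assume $\gamma<1$. Fix a round and $f\in\F$, and let $\Delta_f=f^*(x^t)-f(x^t)$. If $w^t=1$, then $L^t\equiv1$ and the features represent $g^t$ exactly. So suppose $w^t\ge2$.

In a test round, let $X=\sum_{w\ge2}Z_w[s_f-s_{f^*}]$. By Lemma~\ref{lem:shuffle} and (R2), with $S$ uniform of size $w^t$,
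\[
\E X=\E_S\big\|C^{f(x^t)}(\cdot|S)-C^t(\cdot|S)\big\|^2\ge\|\Delta_f\|^2/\kappa .
\]
At most two terms of $X$ are nonzero, and (R1) gives $|s_f-s_{f^*}|\le\min\{2,4\kappa\|\Delta_f\|\}$. Hence $|\zeta X|\le1$ and $X^2\le64n^2\kappa^2\|\Delta_f\|^2\le64n^2\kappa^3\,\E X$. It follows that
\[
\E\big[1-e^{-\zeta X}\big]\ge\zeta\,\E X-\zeta^2\,\E X^2\ge\frac\zeta2\,\E X\ge\frac{\|\Delta_f\|^2}{256\,n^2\kappa^4}.
\]

In an ordinary round, give the value and the gradient indexed by $(w,i)$ the coefficients $\ind{w=w^t}r^t_i$ and $\ind{w=w^t}r^t_i\Delta_{f^t}$. Then (R1) shows that $\varepsilon^t\le\kappa\|\Delta_{f^t}\|^2$. Tests occur with probability $\gamma$, so Lemma~\ref{lem:posterior} gives $\E\sum_t\varepsilon^t\le256\,n^2\kappa^5\ln|\F|/\gamma$. As before, Theorem~\ref{thm:experts} yields
\[
\Reg(T)\le\gamma T+O\Big(n\sqrt{kT\log T\log|\Pi|}\Big)+O\Big(\frac{n^3\sqrt k\,\kappa^5\ln|\F|}{\gamma}\Big),
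\]
and we substitute $\gamma$.
\end{proof}

\section{Conclusion}

A platform can use limited attention to learn at the $\sqrt T$ rate without knowing its users' preferences, and without any stochastic assumption on their attention or on its own payoffs. For logit and deterministic users the cost is polynomial in the number of items and logarithmic in the sizes of the two classes. Three questions remain open. What is the optimal dependence on $n$? Can the condition number be removed for probit users? And can the enumeration of $\Pi$ and $\F$ be replaced by calls to optimization and regression oracles?

\appendix

\section{Technical Facts}

\begin{fact}\label{fact:ineq}
For all $x,y>0$,
\[
\frac{|x-y|\,|x+y-2|}{x+y}\le6\big[(\sqrt x-1)^2+(\sqrt y-1)^2\big].
\]
\end{fact}
\begin{proof}
Let $s=x+y$, and let $\delta$ be the distance from $(\sqrt x,\sqrt y)$ to $(1,1)$. Then $|\sqrt x-\sqrt y|\le\sqrt2\,\delta$ and $\sqrt x+\sqrt y\le\sqrt{2s}$, so $|x-y|\le2\delta\sqrt s$. The triangle inequality gives $|\sqrt s-\sqrt2|\le\delta$, so $|s-2|\le\delta(\sqrt s+\sqrt2)$. The left side is therefore at most $2\delta^2(1+\sqrt{2/s})$, which is at most $6\delta^2$ when $s\ge1/2$. When $s<1/2$, the left side is at most $2$, while $\delta\ge\sqrt2-\sqrt s>1/\sqrt2$.
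\end{proof}

\begin{fact}[\citealp{auer02}, Theorem 5.1 and its proof]\label{fact:mab}
There is an absolute constant $c>0$ with the following property. Let $T\ge N\ge2$. In an $N$-armed Bernoulli bandit, let one uniformly random arm have mean $\frac12+c\sqrt{N/T}$, and let the others have mean $\frac12$. Then every algorithm has expected regret $\Omega(\sqrt{NT})$ against the better arm.
\end{fact}

\begin{fact}[\citealp{gj79}]\label{fact:3p}
Given positive integers $a_1,\dots,a_{3m}$ with sum $mB$, it is NP-complete to decide whether they can be split into $m$ triples of sum $B$. This remains true when $B\le\poly(m)$.
\end{fact}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\emph{Part (a).} Let $w^t=1$ throughout, so that the top item is always selected. Use $m$ contexts, each for $\lfloor T/m\rfloor$ rounds, and let $\Pi$ contain one policy for every assignment of a top item to each context. Give each context an independent instance from Fact~\ref{fact:mab}, and give any remaining rounds zero payoffs. The total regret is $\Omega(m\sqrt{nT/m})$.

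\medskip
\noindent\emph{Part (b).} Fix $w=\lfloor n/2\rfloor$. Let $N=\binom nw$ and $\epsilon=c\sqrt{N/T}$, and hide a uniformly random set $S^\circ$ of size $w$. Each user has an independent, uniformly random preference order. Let $A_i$ be the set of items that she prefers to $i$. For $A\subseteq[n]\setminus\{i\}$, let $p_i(A)=\Pr[A_i=A]$, which is at least $1/n!$. Given her order, the payoff $r_i$ is Bernoulli with mean
\[
\frac12+\frac{\epsilon}{w}\cdot\frac{(-1)^{|A_i|}\;\ind{i\in S^\circ,\ A_i\subseteq S^\circ}}{p_i(A_i)} .
\]
This lies in $[0,1]$ once $T$ is large enough.

Let $S$ be the considered set. An item $i\in S$ is selected exactly when $A_i\cap S=\emptyset$, which has probability $1/w$. Moreover,
\[
\E\Big[\ind{y=i}\big(r_i-\tfrac12\big)\Big]=\frac\epsilon w\,\ind{i\in S^\circ}\sum_{A\subseteq S^\circ\setminus S}(-1)^{|A|}=\frac\epsilon w\,\ind{S=S^\circ},
\]
because the alternating sum vanishes unless $S^\circ\subseteq S$. So $y$ is uniform on $S$, and the observed payoff is independent of $y$ and Bernoulli with mean $\frac12+\epsilon\ind{S=S^\circ}$. This is the $N$-armed bandit of Fact~\ref{fact:mab}.

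\medskip
\noindent\emph{Part (c).} Take an instance from Fact~\ref{fact:3p}. Create $3m$ items with weights $a_1,\dots,a_{3m}$, and $m$ separators $d_1,\dots,d_m$ of weight $1$. Then $n=4m$, and the total weight is $W=m(B+1)$. For $k\in[m]$, let $\tau_k=k(B+1)-1$. Writing $S_w$ for $S_w(\sigma)$, define
\[
G_k(\sigma)=(\tau_k+1)^2\big[C_v(d_k|S_{4k})-C_v(d_k|S_{4k-1})\big]-\frac{\tau_k^2}{v(S_{4k-1})}.
\]
If $d_k$ is not in position $4k$, the bracket is nonpositive, and $G_k\le0$. If it is in position $4k$, then with $V=v(S_{4k-1})$,
\[
G_k(\sigma)=\frac{(\tau_k+1)^2}{V+1}-\frac{\tau_k^2}{V}=1-\frac{(V-\tau_k)^2}{V(V+1)} .
\]
Hence $\sum_kG_k(\sigma)=m$ exactly when every $d_k$ is in position $4k$ and the three items directly above it have total weight $B$. Call such a ranking \emph{valid}. One exists if and only if the instance has a solution. Every other ranking has $\sum_kG_k(\sigma)\le m-1/W^2$.

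Note that $1/v(S)=\sum_{i\in S}C_v(i|S)/(|S|v_i)$. So each $G_k$ is the sum of two terms of the form $\ip{z}{C_v(\cdot|S_w)}$, one with $w=4k-1$ and one with $w=4k$, where $z$ does not depend on $\sigma$ and $\|z\|_\infty\le2W^2$. In each round, draw one of these $2m$ pairs $(w,z)$ uniformly, and use the window $w$ and the payoffs $r_i=\frac12+z_i/(4W^2)$. The expected payoff of $\sigma$ is
\[
\frac12+\frac{1}{8mW^2}\sum_kG_k(\sigma).
\]
If a valid ranking exists, every invalid one therefore loses at least $1/(8mW^4)$ per round.

Suppose that an algorithm as in the statement exists. For some $T=\poly(m)$ its regret is at most $T/(32mW^4)$. On a solvable instance, the expected number of invalid rankings that it displays is then at most $T/4$, so it displays a valid one with probability at least $3/4$. We can simulate the interaction in polynomial time, up to negligible sampling error, and check each displayed ranking. This puts the problem of Fact~\ref{fact:3p} in $\mathsf{RP}$. \qed

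\section{Extensions and Examples}

\subsection{Proof of Corollary~\ref{cor:examples}}
\label{app:examples}

Suppose that for some $f^*\in\F$, the users' choice distribution is within total variation $1/T^2$ of $C_{f^*(x)}(\cdot|S)$ for every context $x$ and set $S$. The real interaction and the interaction with exact logit users can be coupled to agree with probability at least $1-1/T$. When they agree, their gain functions differ by at most $1/T^2$. Theorem~\ref{thm:main} thus holds with an extra $O(1)$ term, and it remains to construct the classes.

\emph{(a)} Give the item that is $l$-th from the bottom of the preference order the weight $(nT^2)^l$. The favorite item of any set is then selected with probability at least $1-1/T^2$.

\emph{(b)} Sort the weights, and cap each ratio of consecutive weights at $M=2nT^2$. In any set, the items separated from the heaviest one by a capped ratio have total probability at most $n/M$, both before and after capping. The relative weights of the other items are unchanged. So capping costs at most $n/M$ in total variation. Now round each ratio down to a power of $1+1/M$. This changes every choice probability by a factor of at most $(1+1/M)^n$, and so costs at most another $n/M$. Up to scaling, there are $n!\cdot O(M\log M)^{n}$ resulting vectors. The class of fixed rankings has $\log|\Pi|\le n\log n$.

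\emph{(c)} Use a $1/(2T^2)$-net of the ball of radius $B$. Moving $\beta$ to the net changes each choice probability by a factor of at most $e^{1/T^2}$.

\emph{(d)} Take a $1/T$-net, in $\ell_1$, of the distributions on windows. For every $f\in\F$, every member of $\mathcal R$ and every law in the net, put into $\Pi$ a policy that maximizes the corresponding expected payoff in each context. One of these policies is within $2/T$ of optimal in every context. \qed

\subsection{Users Who May Select Nothing}
\label{app:outside}

Add an outside option $0$ that belongs to every considered set. It has an unknown positive weight, given by $f^*$, and an adversarial payoff. Theorem~\ref{thm:main} continues to hold, with the following changes.

The indices $i,j$ in \eqref{eq:features} and the tested pair now range over $\{0,\dots,n\}$. The consensus order is still an order on $[n]$. If the tested pair $(i,j)$ contains $0$, we display its real item first and the others in the consensus order. We update when the user selects $j$, as before. The considered set $U_{ij}$ is again the same for both orders of a pair. When $w^t=1$, we set $\rho_{ij}=0$ for pairs of real items, and keep the formula for $\rho_{0j}$. With $I^t$ now defined by its sum for every window, the computation of $\E^t[1-L^t(f)/L^t(f^*)]$ is unchanged, except that $n+1$ replaces $n$.

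Only Lemma~\ref{lem:test} needs to be checked, where $e^t$ is now a maximum over sets made of $0$ and $w$ real items. If $w=1$, each such set is $\{0,j\}=U_{0j}$ and has $\rho_{0j}=1$, so $e^t(f)\le I^t(f)$. If $w\ge2$, add $0$ to $K$ and repeat the proof. In Case 2 we have $0\in S$ and $0\in K$. So $k\notin S$ and $i\notin K$ are both real items, and $k\prec i$ as required.

\subsection{Probit and Mixed Logit}
\label{app:regular}

Let $\mathcal U=\{u\in[-B,B]^n:\sum_iu_i=0\}$. In the probit model, the utility of item $i$ is $u_i$ plus an independent standard normal variable. In the mixed logit model, the user has logit weights $e^{u_i+\xi_i}$, where $\xi$ is drawn afresh from any known distribution on $[-B,B]^n$. We check Definition~\ref{def:regular} for both.

\emph{Condition (R1).} It suffices to bound the $\ell_1$ norms of the first two derivatives of $C^u(\cdot|S)$ in a direction $\Delta$ by $\|\Delta\|$ and $2\|\Delta\|^2$. For a logit distribution $p$, these derivatives have entries $p_i(\Delta_i-\E_p\Delta)$ and $p_i((\Delta_i-\E_p\Delta)^2-\mathrm{Var}_p\Delta)$, and $\mathrm{Var}_p\Delta\le\|\Delta\|^2$. Averaging over $\xi$ preserves the bounds. For probit, differentiating the Gaussian density gives the bounds $\|\Delta\|\,\E|Z|$ and $\|\Delta\|^2\,\E|Z^2-1|$, where $Z$ is standard normal.

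\emph{Condition (R2).} In both models the Jacobian of $C^u(\cdot|S)$ is the Laplacian of a complete graph on $S$ with edge weights $b_{ij}$. For mixed logit, $b_{ij}=\E_\xi[p_ip_j]\ge e^{-8B}/n^2$. For probit, with $\varphi$ and $\Psi$ the standard normal density and distribution function,
\[
b_{ij}=\int\varphi(z-u_i)\,\varphi(z-u_j)\prod_{l\in S\setminus\{i,j\}}\Psi(z-u_l)\,dz\ \ge\ \frac{e^{-2(2B+1)^2}}{2\pi e\,n^4}.
\]
To see the inequality, integrate over the unit interval starting at $B+\sqrt{2\ln n}$. There each factor $\Psi$ is at least $1-1/n$, and each factor $\varphi$ is at least $(2\pi)^{-1/2}e^{-(2B+1)^2}n^{-2}$.

Let $b$ be the relevant lower bound, and let $\Delta_S$ be the restriction of $\Delta$ to $S$ minus its mean on $S$. Integrating the Jacobian along the segment from $u$ to $u+\Delta$ gives
\[
\ip{\Delta_S}{C^{u+\Delta}(\cdot|S)-C^u(\cdot|S)}\ge b\sum_{\{i,j\}\subseteq S}(\Delta_i-\Delta_j)^2=b\,w\,\|\Delta_S\|^2 .
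\]
Hence $\|C^{u+\Delta}(\cdot|S)-C^u(\cdot|S)\|\ge b\,w\,\|\Delta_S\|$. Since $\sum_i\Delta_i=0$, a uniformly random set of size $w$ has $\E_S\|\Delta_S\|^2=\frac{w-1}{n-1}\|\Delta\|^2$. Both families are therefore $\kappa$-regular with $\kappa=n/b^2$, which is polynomial in $n$ for fixed $B$.

\end{document}
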